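\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tfix}{t_\mathrm{fix}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\one}{\mathbf{1}}

\title{Fixation times for evolutionary games with any number of strategies in finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency dependent Moran process without mutation is studied in a well-mixed population of size $N$, for a matrix game with positive payoffs and any fixed number of strategies. We classify these games by the mean number of steps $T(N)$ needed for fixation from the worst initial state. Define the surplus of a population as its mean payoff minus the average payoff that its members would earn against their own kind. We prove that $T(N)$ grows exponentially if and only if some rest point of the replicator dynamics, stable or not, has positive surplus. For every other game $T(N)=O(N^2)$, the order of neutral drift, so no growth between quadratic and exponential occurs. Moreover, $T(N)$ is of order $N\ln N$ if and only if every mixed rest point has negative surplus and no strategy earns exactly as much against another as the latter earns against itself. The first criterion also separates exponential from polynomial growth for the largest mean fixation time conditioned on the winner.
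\end{abstract}

\section{Introduction}

In a finite population without mutation, one strategy eventually takes over. Whether this is ever observed depends on how long it takes. For the frequency dependent Moran process of \citet{Nowak} and \citet{Taylor} with two strategies, the time scales were found by \citet{AS}. Fixation takes of order $N\ln N$ steps under dominance or bistability, and exponentially many steps when the two strategies invade each other. On the borders between these cases it takes of order $N^{3/2}$ or $N^2$ steps. This picture has since been refined by weak selection expansions \citep{Altrock}, by large deviation estimates \citep{Assaf}, and by computing the whole distribution of the time \citep{Ashcroft}. These works use the fact that with two strategies the process is a one-dimensional random walk.

Much less is known for more strategies. Extinction has been studied in special families, such as rock--paper--scissors games \citep{Reichenbach,Claussen} and zero-sum networks \citep{Knebel}, and there are general bounds on fixation probabilities \citep{Ferreira}. An attractor of the deterministic dynamics on which several strategies coexist is known to give exponentially long survival \citep{Benaim,Faure}. This sufficient condition does not say which payoff matrices have such an attractor, or how fast fixation is when there is none. Both questions look difficult. Replicator dynamics can be chaotic with four strategies \citep{Schnabl}, and with more strategies it can simulate a Turing machine \citep{Andrade}.

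We show that both questions have a simple answer when the payoffs are positive and the time is measured from the worst initial state. It is enough to inspect the rest points of the replicator dynamics, and their stability does not have to be determined. At each rest point one compares the mean payoff with the average payoff that the players would earn against their own kind. If the mixture does better at some rest point, then the fixation time is exponential in $N$. Otherwise it is $O(N^2)$, and apart from an explicit null set of games it is of order $N\ln N$.

Several ingredients come from the deterministic theory of permanence, that is, of a boundary that repels all interior orbits. The comparison just described is known to favor the mixture at the interior rest point of a permanent system \citep{Amann,HS}. Our exponential lower bound uses an average Lyapunov function, as in \citet{Hofbauer} and \citet{Jansen}. The use of volume growth to exclude attractors is also classical \citep{Eshel,HS}. What is new, to our knowledge, is the exact classification of fixation times, and above all the upper bounds. These need no hyperbolicity and no knowledge of the limit sets. They rest on a dissipation inequality for the finite population itself, which remains valid when a strategy has a single player left.

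Section~\ref{model} defines the model and states the classification. Section~\ref{algebra} turns the conditions on rest points into linear inequalities. The upper bounds are proved in Sec.~\ref{upper}, with one functional inequality left to the Appendix, and the lower bounds in Sec.~\ref{lower}. Section~\ref{examples} treats particular families of games, and Sec.~\ref{disco} discusses the scope of the results.

\section{Model and classification of games}
\label{model}

There are $m\ge2$ strategies. An $i$ player receives the payoff $a_{ij}>0$ against a $j$ player. Multiplying the matrix $A=(a_{ij})$ by a positive constant will not change the process, so we assume
\[
 1\le a_{ij}\le R ,
\]
where $R$ is the ratio of the largest payoff to the smallest. A state is a vector $n=(n_1,\dots,n_m)$ of nonnegative integers with sum $N\ge2$, and $x=n/N$ is the vector of frequencies. The fitness of a strategy that is present is its average payoff against the other individuals,
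\begin{equation}
\label{fitness}
 f_i(n)=\frac{\sum_j a_{ij}n_j-a_{ii}}{N-1}\in[1,R] ,
 \qquad \bar f=\sum_i x_if_i .
\end{equation}
In one step a parent is drawn with probability proportional to fitness, and its offspring takes the place of a uniformly drawn individual. Thus the parent plays $i$ and the victim plays $j$ with probability $x_ix_jf_i/\bar f$. The new state is then $n+e_i-e_j$, where $e_i$ is the $i$th unit vector.

Let $\tau$ be the number of steps until only one strategy is left. We study
\begin{equation}
 T(N)=\max_n \E_n[\tau] ,\qquad
 \tfix(N)=\max_n\,\max_{i:\,n_i\ge1}\E_n[\tau\mid i\text{ fixates}] .
\end{equation}
Clearly $T\le\tfix$. For $m=2$ a successful single mutant passes through every mixed state, so $\tfix$ is the fixation time of \citet{AS}.

Subtracting from each column of $A$ its diagonal entry gives the matrix $B$,
\begin{equation}
 b_{ij}=a_{ij}-a_{jj} .
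\end{equation}
We say that $i$ \emph{invades} $j$ if $b_{ij}>0$. The game has a \emph{tie} if $b_{ij}=0$ for some $i\ne j$. The \emph{surplus} of a population with frequencies $x$ is
\begin{equation}
\label{surplus}
 \sigma(x)=x\cdot Ax-\sum_i x_ia_{ii}=x\cdot Bx .
\end{equation}
For large $N$, with time measured in units of $N$ steps, the frequencies follow the replicator dynamics
\begin{equation}
\label{flow}
 \dot x_i=\frac{x_i\,[(Bx)_i-\sigma(x)]}{\phi(x)} ,\qquad \phi(x)=x\cdot Ax\in[1,R] .
\end{equation}
A probability vector $z$ is a \emph{rest point} if $(Bz)_i=\sigma(z)$ for every $i$ in its support. It is \emph{mixed} if its support has at least two elements. Rest points on the boundary of the simplex are included, and they need not be Nash equilibria.

We divide all games into three classes. A game is called
\begin{itemize}
\item \emph{slow} if some rest point has positive surplus;
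\item \emph{fast} if it has no tie and every mixed rest point has negative surplus;
\item \emph{marginal} otherwise.
\end{itemize}
The names are justified by the following theorem, which is summarized in Table~\ref{sum}.

\begin{theorem}
\label{main}
Let $A$ be an $m\times m$ matrix with positive entries, $m\ge2$. There are constants $c,C>0$, depending on $A$, such that the following bounds hold for all large $N$.
\begin{enumerate}
\item[(i)] If the game is fast, then $cN\ln N\le T(N)\le CN\ln N$ and $\tfix(N)\le CN^2$.
\item[(ii)] If the game is marginal, then $T(N)\le CN^2$ and $\tfix(N)\le CN^3$, while $T(N)/(N\ln N)\to\infty$. If it has a tie, then $T(N)\ge cN^{3/2}$.
\item[(iii)] If the game is slow, then $e^{cN}\le T(N)\le\tfix(N)\le e^{CN}$. Moreover, there is a set $S$ of at least two strategies such that $\E_n[\tau]\ge e^{cN}$ for every state $n$ with support $S$.
\end{enumerate}
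For games that are not slow, the bound $T(N)\le CN^2$ holds for all $N\ge2$ with a constant that depends only on $m$ and $R$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Class & Condition & $T(N)$\\
\hline\hline
fast & no tie, and $\sigma<0$ at all mixed rest points & $\Theta(N\ln N)$\\
\hline
marginal & neither fast nor slow & $\gg N\ln N$ and $O(N^2)$\\
\hline
slow & $\sigma>0$ at some rest point & $e^{\Theta(N)}$\\
\hline
\end{tabular}
\caption{Mean fixation time from the worst initial state, for a fixed matrix of positive payoffs and $N\to\infty$.}
\label{sum}
\end{table}

The states in (iii) include a resident population of one strategy of $S$ with a single mutant of each other strategy of $S$. The order $N^2$ in (ii) is attained by the neutral game. In a marginal game, an off-diagonal entry of $B$ or a principal minor of order at least two vanishes. Almost every game is therefore fast or slow. Passing to the payoffs $1-\beta+\beta a_{ij}$, with a selection intensity $0<\beta\le1$, does not change the class and does not increase $R$. The last statement of the theorem is thus uniform in $\beta$, even if $\beta$ depends on $N$.

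One elementary estimate will be used repeatedly. A strategy with $\ell$ players supplies the parent with probability at least $\ell/(RN)$. Hence, for any strategy $i$ that is present,
\begin{equation}
\label{direct}
 \PP_n(i\text{ fixates within $N$ steps})\ge\prod_{\ell=1}^{N-1}\frac{\ell(N-\ell)}{RN^2}\ge(Re^2)^{-N} .
\end{equation}
It follows that $T\le N(Re^2)^N$ and $\tfix\le N(Re^2)^{2N}$, which gives the upper bound in (iii). Below, $c$ and $C$ denote positive constants that do not depend on $N$ or on the state, and may change from line to line.

\section{Rest points and linear inequalities}
\label{algebra}

For a nonempty set $S$ of strategies, let $\Delta_S$ be the simplex of probability vectors supported in $S$, and let $B_S$ be the corresponding principal submatrix of $B$. The subgame on $S$ uses only the strategies of $S$. Its rest points are rest points of the whole game, so a game with a slow subgame is slow.

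Call $S$ \emph{productive} if $B_Sy>0$ for some $y>0$ in $\mathbb{R}^S$, where inequalities between vectors are meant coordinatewise. In the language of linear complementarity, the absence of productive sets says that $-B$ is semimonotone \citep{Cottle}. The first step of the next proof is the standard argument that a minimally semipositive square matrix has a nonnegative inverse \citep{Johnson}.

\begin{lemma}
\label{alt}
A game is slow if and only if it has a productive set. Furthermore:
\begin{enumerate}
\item[(a)] If the game is slow, there are a set $S$ with $|S|\ge2$, a vector $p\in\Delta_S$ with support $S$, and $s>0$, such that $p\cdot Bx=s$ for all $x\in\Delta_S$. No subgame on a proper subset of $S$ is slow.
\item[(b)] If the game is not slow, then for every $S$ there is $p\in\Delta_S$ such that $p\cdot Bx\le0$ for all $x\in\Delta_S$.
\item[(c)] If the game is fast, $|S|\ge2$ and $\varepsilon>0$, there are $\delta>0$ and $p\in\mathbb{R}^S$, with $\sum_ip_i=1$ and all $p_i\ge-\varepsilon$, such that $p\cdot Bx\le-\delta$ for all $x\in\Delta_S$.
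\item[(d)] If the game is marginal and has no tie, there are a set $S$ with $|S|\ge2$ and a vector $p\in\Delta_S$ with support $S$, such that $p\cdot Bx=0$ for all $x\in\Delta_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support of a rest point with positive surplus is productive. Conversely, let $S$ be a minimal productive set, with $y>0$ and $B_Sy>0$. Since $b_{ii}=0$, we have $|S|\ge2$. Suppose that $B_Sv\ge0$ and that $v$ has a negative coordinate. For a suitable $t>0$ the vector $y+tv$ is nonnegative and has a zero coordinate. Since $B_S(y+tv)>0$, this vector is nonzero and its support is a smaller productive set, a contradiction.

Thus $B_Sv\ge0$ implies $v\ge0$. Applied to $\pm v$, this shows that $B_S$ has trivial kernel, and then that $B_S^{-1}$ has nonnegative entries. With $\one=(1,\dots,1)$, put
\[
 s=\frac1{\one\cdot B_S^{-1}\one} ,\qquad z=sB_S^{-1}\one ,\qquad p=s\,(B_S^{-1})^{\mathsf T}\one .
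\]
An invertible matrix has no zero row or column, so $z$ and $p$ are probability vectors with support $S$. The vector $z$ is a rest point with surplus $s>0$, and $p\cdot Bx=s$ on $\Delta_S$. This proves the first statement and, by the minimality of $S$, also (a).

If the conclusion of (b) fails for $S$, the minimax theorem gives $x\in\Delta_S$ with $(Bx)_i>0$ for all $i\in S$. The support of $x$ is then productive, so the game is slow.

For (c), note that no $x\in\Delta_S$ satisfies $B_Sx=0$. A vertex with this property would give a tie, and any other such point would be a mixed rest point with zero surplus. The compact convex set $B_S\Delta_S$ therefore misses the origin, and some $v\in\mathbb{R}^S$ satisfies $v\cdot Bx\le-1$ on $\Delta_S$. Take $p$ from (b) and replace it by $(p+tv)/(1+t\sum_iv_i)$ with $t>0$ small.

In (d) there is a mixed rest point $z$ with zero surplus. Let $S_0$ be its support, so that $B_{S_0}z=0$, and take $p\in\Delta_{S_0}$ from (b). The numbers $p\cdot Be_j$, $j\in S_0$, are nonpositive and their average with weights $z_j$ is zero. Hence they all vanish. If $p$ were a vertex there would be a tie, so the support $S$ of $p$ has the required properties.
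\end{proof}

\section{Upper bounds on the fixation time}
\label{upper}

The idea is as follows. With respect to the density $\prod_ix_i^{-1-p_i}$ on $\Delta_S$, the field $x_i[(Bx)_i-\sigma(x)]$ has divergence $-p\cdot Bx$. By Lemma~\ref{alt}(b), a game that is not slow therefore has, on every face, a volume that selection cannot compress. Random drift spreads the distribution of the population, and selection cannot concentrate it again. We now prove a finite population form of this statement.

It is convenient to use continuous time. Let an event with parent $i$ and victim $j$ occur at rate $n_in_jf_i(n)$, including the case $i=j$. The states after successive events form the Moran process, and the total rate is at most $RN^2$. Let $\theta$ be the fixation time on this clock. Given the sequence of states, the mean of $\theta$ is at least $\tau/(RN^2)$. Hence
\begin{equation}
\label{clock}
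 \E_n[\tau]\le RN^2\,\E_n[\theta] ,\qquad
 \E_n[\tau\mid i\text{ fixates}]\le RN^2\,\E_n[\theta\mid i\text{ fixates}] .
\end{equation}

\subsection{A dissipation inequality}

Fix a set $S$ of $k\ge2$ strategies, labelled $1,\dots,k$. Let $\Omega$ be the set of states whose support is exactly $S$. Once the process leaves $\Omega$ it never returns. In this section indices run over $S$, and $\xmin=\min_{i\in S}x_i$.

For $i\ne j$ write $q(n,n+e_i-e_j)=n_in_jf_i(n)$. Let $q(n,n')=0$ for all other pairs, and let $q(n)=\sum_{i\ne j}n_in_jf_i(n)$. The generator of the process killed on leaving $\Omega$, and its transpose, are
\[
 \cL g(n)=\sum_{n'\in\Omega}q(n,n')g(n')-q(n)g(n) ,\qquad
 \cL^*g(n)=\sum_{n'\in\Omega}g(n')q(n',n)-q(n)g(n) .
\]
Let $\alpha=1/(2k)$, and let $p\in\mathbb{R}^S$ satisfy $\sum_ip_i=1$ and $p_i\ge-\alpha/2$. Define two weights on $\Omega$,
\begin{equation}
\label{weights}
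 M(n)=N^{1-k}\prod_ix_i^{\alpha-1} ,\qquad
 W(n)=\prod_ix_i^{r_i} ,\qquad r_i=\frac{p_i+\alpha}2 .
\end{equation}
Note that $r_i\ge\alpha/4$ and $\sum_ir_i=3/4$, so that $\xmin\le W\le1$.

\begin{lemma}
\label{key}
There are $c_0,C_0>0$, depending only on $k$ and $R$, such that for every payoff matrix with entries in $[1,R+1]$, every $p$ as above and every $n\in\Omega$,
\begin{equation}
\label{Vbound}
 V(n):=2\,\frac{\cL W(n)}{W(n)}+\frac{\cL^*M(n)}{M(n)}\le N\,p\cdot Bx+C_0-\frac{c_0}{\xmin} .
\end{equation}
\end{lemma}

\begin{proof}
We first record a concavity estimate. Let $a,b\ge\alpha/4$ with $\gamma=a+b\le3/4$, and let $\xi,\zeta\in[-1,1]$. Taylor's formula gives $(1+\xi)^\gamma\le1+\gamma\xi-\gamma(1-\gamma)\xi^2/8$. With the inequality between weighted geometric and arithmetic means this yields
\begin{equation}
\label{concave}
 (1+\xi)^a(1+\zeta)^b\le\frac{a(1+\xi)^\gamma+b(1+\zeta)^\gamma}{\gamma}
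 \le1+a\xi+b\zeta-\frac{\alpha}{128}(\xi^2+\zeta^2) .
\end{equation}
Also, keeping only the term formed by a most frequent and a least frequent strategy,
\begin{equation}
\label{second}
 \sum_{i\ne j}n_in_jf_i\Big(\frac1{n_i^2}+\frac1{n_j^2}\Big)\ge\frac1{k\xmin} .
\end{equation}

For the weight $W$ we have
\[
 \frac{\cL W}{W}=\sum_{i\ne j}n_in_jf_i\Big[\Big(1+\frac1{n_i}\Big)^{r_i}\Big(1-\frac1{n_j}\Big)^{r_j}-1\Big] .
\]
The product vanishes when $n_j=1$, which accounts for the killing. By (\ref{concave}) and (\ref{second}),
\begin{equation}
\label{row}
 \frac{\cL W}{W}\le\sum_{i,j}n_in_jf_i\Big(\frac{r_i}{n_i}-\frac{r_j}{n_j}\Big)-\frac c{\xmin}
 =N\sum_ir_i(f_i-\bar f)-\frac c{\xmin} .
\end{equation}

An event with parent $i$ and victim $j$ leads to $n$ from $n'=n-e_i+e_j$. If $n'\in\Omega$, then $f_i(n')=f_i(n)+(a_{ij}-a_{ii})/(N-1)$ and
\[
 \frac{M(n')\,n_i'n_j'}{M(n)\,n_in_j}=\gamma_{ij} ,\qquad
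 \gamma_{ij}:=\Big(1-\frac1{n_i}\Big)^\alpha\Big(1+\frac1{n_j}\Big)^\alpha .
\]
If $n'\notin\Omega$, then $n_i=1$ and $\gamma_{ij}=0$. Therefore
\[
 \frac{\cL^*M}{M}=\sum_{i\ne j}n_in_jf_i(n)(\gamma_{ij}-1)
 +\sum_{i\ne j}n_in_j\gamma_{ij}\,\frac{a_{ij}-a_{ii}}{N-1} .
\]
The first sum is bounded by (\ref{concave}) and (\ref{second}) as before, with the signs of the linear terms reversed. In the second sum we use $|\gamma_{ij}-1|\le1/n_i+1/n_j$ and $\sum_{i,j}x_ix_j(a_{ij}-a_{ii})=\sigma(x)$. This gives
\begin{equation}
\label{column}
 \frac{\cL^*M}{M}\le-\alpha N\sum_i(f_i-\bar f)-\frac c{\xmin}+N\sigma(x)+C .
\end{equation}

Add (\ref{column}) to twice (\ref{row}), and use $2r_i-\alpha=p_i$. Since $f_i=(Ax)_i+O(1/N)$ and $\sum_i(p_i-x_i)=0$,
\[
 \sum_ip_i(f_i-\bar f)=(p-x)\cdot Ax+O(1/N)=p\cdot Bx-\sigma(x)+O(1/N) .
\]
The terms $N\sigma(x)$ cancel, and (\ref{Vbound}) follows. As $\sum_i|p_i|\le3/2$, all constants depend only on $k$ and $R$.
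\end{proof}

Start the process at any state of $\Omega$, and let $\rho_t(n)$ be the probability that it is at $n\in\Omega$ at time $t$. Then $\dot\rho=\cL^*\rho$. Put
\begin{equation}
 u=(\rho/M)^{1/2} ,\qquad \Psi=\sum_{n\in\Omega}MWu^3=\sum_{n\in\Omega}WM^{-1/2}\rho^{3/2} .
\end{equation}
Differentiating, and writing $u=u(n)$ and $u'=u(n')$, we find
\[
 2\dot\Psi=3\sum_{n,n'\in\Omega}M(n)q(n,n')W(n')\,u^2u'-3\sum_{n\in\Omega}q(n)MWu^3 .
\]
Now insert $3u^2u'=2u^3+u'^3-(2u+u')(u-u')^2$. The terms $2u^3$ produce $\cL W$ and the terms $u'^3$ produce $\cL^*M$, so that
\begin{equation}
\label{identity}
 2\dot\Psi=\sum_{n\in\Omega}V\,MWu^3-\sum_{n,n'\in\Omega}M(n)q(n,n')W(n')\,(2u+u')(u-u')^2 .
\end{equation}
All remaining upper bounds follow from (\ref{Vbound}) and (\ref{identity}).

\subsection{Fast games}

Take $p$ and $\delta$ from Lemma~\ref{alt}(c) with $\varepsilon=\alpha/2$. For large $N$ we have $V\le-\delta N/2$ on $\Omega$, hence $\Psi(t)\le\Psi(0)e^{-\delta Nt/4}$. The weights $M$ and $W$ lie between $N^{-k}$ and $N^k$, and $|\Omega|\le N^k$. Consequently
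\[
 \sum_{n\in\Omega}\rho_t(n)\le N^Ce^{-\delta Nt/6} .
\]
Before fixation the population has at most $m-1$ different supports. If $\theta>t$, one of them is kept for a time longer than $t/m$. The strong Markov property gives, for every initial state,
\begin{equation}
\label{fasttail}
 \PP_n(\theta>t)\le N^Ce^{-cNt} .
\end{equation}
Integrating the minimum of this bound and $1$, we get $\E_n[\theta]\le C(\ln N)/N$. By (\ref{direct}), conditioning on the winner multiplies the bound (\ref{fasttail}) by at most $(Re^2)^N$, so the conditional mean of $\theta$ is bounded by a constant. With (\ref{clock}) these are the upper bounds in Theorem~\ref{main}(i).

\subsection{All games that are not slow}

In this subsection all constants depend only on $m$ and $R$. Take $p$ from Lemma~\ref{alt}(b). The term $N\,p\cdot Bx$ may now vanish, and we have to overcome the constant $C_0$ in (\ref{Vbound}). We do so by changing the payoffs by an amount of order $1/N$, and we undo the change at the end.

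Let $K=C_0^2/(2c_0)$, assume $N\ge K$, and consider the payoff matrix
\[
 \tilde A=A+\frac KN\,I .
\]
Its entries lie in $[1,R+1]$, so Lemma~\ref{key} applies to it with the same $c_0$ and $C_0$. Since $\tilde b_{ij}=b_{ij}-K/N$ for $i\ne j$,
\[
 N\,p\cdot\tilde Bx\le-K\sum_ip_i(1-x_i)\le-K\xmin .
\]
Moreover $K\xmin+c_0/(2\xmin)\ge\sqrt{2Kc_0}=C_0$. For the process with payoffs $\tilde A$ we therefore have $V\le-c_0/(2\xmin)$.

Let $\rho$, $u$ and $\Psi$ refer to this process, and denote its rates by $\tilde q$. Put $v=u^{3/2}$. By the mean value theorem, $(2u+u')(u-u')^2\ge\frac49(v(n)-v(n'))^2$. Thus (\ref{identity}) gives
\begin{equation}
\label{dissip}
 \dot\Psi\le-cD ,\qquad
 D=\sum_{n\in\Omega}\frac{MWv^2}{\xmin}+\sum_{n,n'\in\Omega}M(n)\tilde q(n,n')W(n')\big(v(n)-v(n')\big)^2 .
\end{equation}
The next lemma is proved in the Appendix. Its second part is an inequality of the type introduced by \citet{Nash}, and we use it in his way. For exit time bounds that are uniform over incompressible drifts in a continuous setting, compare \citet{Berestycki}.

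\begin{lemma}
\label{nash}
Let $\lambda=3(k-1)(k+4)/4$. There is $C_1>0$, depending only on $k$, such that for every $\rho\ge0$ on $\Omega$ with $\sum\rho\le1$, and every $0<\eta\le1/(2k)$,
\begin{equation}
\label{nasheq}
 \Big(\sum_{n\in\Omega}\rho(n)\Big)^{3/2}\le C_1D ,\qquad \Psi\le C_1\big(\eta D+\eta^{-\lambda}\big) .
\end{equation}
\end{lemma}

Let $\Psi_0=2C_1(2k)^\lambda$. As long as $\Psi\ge\Psi_0$ we may take $\eta=(2C_1/\Psi)^{1/\lambda}$, which gives $D\ge c\Psi^{1+1/\lambda}$. By (\ref{dissip}), $\Psi^{-1/\lambda}$ then increases at a rate bounded below by a positive constant. Hence there is a constant $t_1$ such that $\Psi(t_1)\le\Psi_0$, however large $\Psi(0)$ is.

The total mass of $\rho_t$ does not increase. For $t_2>t_1$, the first inequality of (\ref{nasheq}) and (\ref{dissip}) thus give
\[
 (t_2-t_1)\Big(\sum_{n\in\Omega}\rho_{t_2}(n)\Big)^{3/2}\le C_1\int_{t_1}^{t_2}D\,dt\le C\Psi_0 .
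\]
So there is a constant $t_2$ such that, from any state of $\Omega$, the process with payoffs $\tilde A$ leaves $\Omega$ by time $t_2$ with probability at least $1/2$.

We now return to $A$. For the jump with parent $i$ and victim $j$ we have $0\le\tilde q-q\le n_in_jK/N$ and $q\ge n_in_j$. Summing over all jumps from a given state,
\[
 \sum\frac{(\tilde q-q)^2}{q}\le K^2 .
\]
Stop both processes at time $t_2$ or on leaving $\Omega$, whichever comes first. The likelihood ratio of the perturbed process with respect to the original one is
\[
 Z=\prod_{\text{jumps made}}\frac{\tilde q}{q}\;\exp\Big(-\int\sum(\tilde q-q)\,dt\Big) .
\]
Its square equals the likelihood ratio for the rates $\tilde q^2/q$, which has mean one, multiplied by $\exp\big(\int\sum(\tilde q-q)^2/q\,dt\big)$. Hence $\E[Z^2]\le e^{K^2t_2}$. By the Cauchy--Schwarz inequality, the original process leaves $\Omega$ by time $t_2$ with probability at least $\frac14e^{-K^2t_2}$.

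This holds for every support and every initial state, once $N$ exceeds a constant $N_0(m,R)$. Iterating, and passing through at most $m-1$ supports, we obtain
\begin{equation}
 \PP_n(\theta>t)\le Ce^{-ct} .
\end{equation}
Thus $\E_n[\theta]\le C$, and by (\ref{direct}) the mean conditioned on any winner is at most $CN$. With (\ref{clock}) we get $T\le CN^2$ and $\tfix\le CN^3$. For $N\le N_0$ these bounds follow from (\ref{direct}) after enlarging $C$. This proves the upper bounds in Theorem~\ref{main}(ii) and the last statement of the theorem.

\section{Lower bounds on the fixation time}
\label{lower}

Let $\Phi_t$ be the flow of (\ref{flow}), and let $X_j$ be the frequency vector after $j$ steps. We observe the process in blocks of $LN$ steps, with $L$ a fixed positive integer. The standard deterministic approximation \citep[see][]{Benaim} states that for all initial states and all $\varepsilon>0$,
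\begin{equation}
\label{track}
 \PP_n\big(|X_{LN}-\Phi_L(x)|>\varepsilon\big)\le Ce^{-c\varepsilon^2N} ,
\end{equation}
with constants that depend on $A$ and $L$. Indeed, the mean increment of $X_j$ is $1/N$ times the Lipschitz field (\ref{flow}), up to $O(N^{-2})$. The remainder is a martingale with increments $O(1/N)$. By Gronwall's lemma the error is at most a constant times the sum of $1/N$ and the largest norm of this martingale. Azuma's maximal inequality then gives (\ref{track}).

For $p\in\Delta_S$ put $w(x)=\prod_{i\in S}x_i^{p_i}$. Along an orbit with support $S$,
\begin{equation}
\label{logw}
 \frac{d}{dt}\ln w=\frac{p\cdot Bx-\sigma(x)}{\phi(x)} .
\end{equation}

\begin{lemma}
\label{average}
Let $Y$ be a union of faces $\Delta_S$ whose subgames are not slow. For every $\delta>0$ there is an integer $L\ge1$ such that
\[
 \int_0^L\frac{\sigma}{\phi}\big(\Phi_t(x)\big)\,dt\le\delta L\qquad\text{for all }x\in Y .
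\]
\end{lemma}

\begin{proof}
Otherwise, for every $L$ there is an orbit segment of length $L$ in $Y$ on which the average of $\sigma/\phi$ exceeds $\delta$. A weak limit point of their occupation measures is an invariant probability measure $\mu$ on $Y$ with $\int\sigma/\phi\,d\mu>0$. By ergodic decomposition we may take $\mu$ ergodic. The flow preserves supports, so $\mu$-almost all points have the same support $S$, and the subgame on $S$ is not slow.

Take $p$ from Lemma~\ref{alt}(b) for this subgame. By (\ref{logw}) and the ergodic theorem, $w(\Phi_t(x))\to0$ for $\mu$-almost every $x$. This is impossible, because $w$ is bounded and $\int w\circ\Phi_t\,d\mu=\int w\,d\mu>0$ for all $t$.
\end{proof}

\subsection{Slow games}

Take $S$, $p$ and $s$ from Lemma~\ref{alt}(a), and let $k=|S|$. The relative boundary of $\Delta_S$ is the set where $w=0$. By (\ref{logw}), on $\Delta_S$ we have
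\[
 w(\Phi_L(x))=e^{g(x)}w(x) ,\qquad g(x)=\int_0^L\frac{s-\sigma}{\phi}\big(\Phi_t(x)\big)\,dt .
\]
Choose $L$ by applying Lemma~\ref{average} to the boundary with $\delta=s/(2R)$. Then $g$ is continuous on $\Delta_S$ and positive on the boundary. So there are $\gamma>1$ and $w_0>0$ such that $e^g\ge\gamma^2$ wherever $w\le w_0$. With $w_1=\gamma^{-2}w_0\min e^g$ it follows that
\begin{equation}
 w(\Phi_L(x))\ge\gamma^2\min\{w(x),w_1\}\qquad\text{for all }x\in\Delta_S .
\end{equation}
Since $w$ is uniformly continuous, (\ref{track}) gives for each $\eta>0$ a constant $c(\eta)>0$ such that
\begin{equation}
\label{block}
 \PP_n\big(w(X_{LN})\ge\gamma\min\{w(x),w_1\}\big)\ge1-Ce^{-c(\eta)N}\qquad\text{if }w(x)\ge\eta .
\end{equation}

Put $c_1=c(w_1)$. Suppose that the initial state has support $S$ and that all its frequencies on $S$ are at least $\eta$, so that $w\ge\eta$. By (\ref{block}), with probability tending to one, the process reaches $\{w\ge w_1\}$ within a bounded number of blocks and is found there at the end of each of the next $\lceil e^{c_1N/2}\rceil$ blocks. Uniformly over such initial states we thus have
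\begin{equation}
\label{survive}
 \PP_n\big(\tau\ge e^{c_1N/2}\big)\to1 ,
\end{equation}
where $c_1$ does not depend on $\eta$.

Now take any state with support $S$, and let $j$ be a most frequent strategy. Let $\eta\le1/(4k^2)$ and $h=\lceil\eta N\rceil$. Consider the event that the other strategies, one after the other, are raised to at least $h$ players by consecutive replacements of $j$ players. For large $N$ at least $N/(2k)$ players of $j$ remain throughout. The probability of this event is therefore at least
\[
 \Big(\prod_{\ell=1}^h\frac{\ell}{2kRN}\Big)^k\ge\Big(\frac{\eta}{2ekR}\Big)^{kh} .
\]
For $\eta$ small enough and $N$ large, this exceeds $e^{-c_1N/4}$. Together with (\ref{survive}) it gives $\E_n[\tau]\ge\frac12e^{c_1N/4}$, which completes the proof of Theorem~\ref{main}(iii).

\subsection{Marginal games}

Suppose first that there is a tie $b_{ij}=0$. Consider a population with $\ell\ge1$ players of $i$ and $N-\ell$ players of $j$. By (\ref{fitness}), $f_i-f_j=O(\ell/N)$. In one step $\ell$ changes with probability $O(\ell/N)$, and its mean change is $O(\ell^2/N^2)$. Start at $\ell=h=\lfloor\sqrt N\rfloor$ and stop when $\ell$ reaches $0$ or $2h$. Until then the mean increase of $(\ell-h)^2$ is at most $CN^{-1/2}$ per step, and the final value is $h^2$. Optional stopping gives $T\ge cN^{3/2}$.

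If there is no tie, take $S$ and $p$ from Lemma~\ref{alt}(d). Let $k=|S|$ and $p_*=\min_{i\in S}p_i$. Given $\delta>0$, choose $L$ by Lemma~\ref{average} with $Y=\Delta_S$. By (\ref{logw}),
\[
 w(\Phi_L(x))\ge e^{-\delta L}w(x) .
\]
Suppose that $w(x)\ge N^{-p_*/4}$. Since $x_i^{p_*}\ge w(x)$, we have $x_i\ge N^{-1/4}$ for all $i\in S$. As $|\dot x_i|\le Cx_i$, the same coordinates of $\Phi_L(x)$ are at least $cN^{-1/4}$. Use (\ref{track}) with $\varepsilon=N^{-1/3}$, which is a relative error $O(N^{-1/12})$ in each coordinate. For large $N$ we find that $w(X_{LN})\ge e^{-2\delta L}w(x)$ with probability at least $1-Ce^{-cN^{1/3}}$.

Start from a state with support $S$ and frequencies at least $1/(2k)$, and apply this to the first $\lfloor p_*\ln N/(10\delta L)\rfloor$ blocks. With probability tending to one, $w\ge N^{-p_*/5}/(2k)\ge N^{-p_*/4}$ at the end of each of them, so no strategy is lost. Hence
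\[
 \liminf_{N\to\infty}\frac{T(N)}{N\ln N}\ge\frac{p_*}{10\delta} .
\]
As $\delta$ is arbitrary, Theorem~\ref{main}(ii) is proved.

\subsection{Arbitrary games}

Start with two strategies that have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ players. Before fixation, all initial players of one of them must be replaced. After $j=\lfloor\frac12N\ln N\rfloor$ steps, the number of initial players left in either group has mean asymptotic to $\sqrt N/2$. Its variance is at most its mean, because $(1-2/N)^j\le(1-1/N)^{2j}$. By Chebyshev's inequality both groups still have members with probability tending to one. Thus $T\ge cN\ln N$ for every game. This completes the proof of Theorem~\ref{main}.

\section{Examples}
\label{examples}

For two strategies $\sigma(x)=x_1x_2(b_{12}+b_{21})$. The game is slow if $b_{12}>0$ and $b_{21}>0$, marginal if $b_{12}b_{21}=0$, and fast otherwise. These are the regions found by \citet{AS}.

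For more strategies one may ask how much is decided by the pairwise invasions alone. The \emph{invasion graph} has an arrow from $j$ to $i$ whenever $i$ invades $j$. Mutual invasion counts as a directed cycle of length two. For a game without ties, the absence of directed cycles means that every subgame has a pure evolutionarily stable strategy (ESS).

\begin{corollary}
\label{cor}
Let all payoffs be positive.
\begin{enumerate}
\item[(a)] If the invasion graph has no directed cycle, then $T(N)=O(N^2)$. If in addition there is no tie, then $T(N)=\Theta(N\ln N)$.
\item[(b)] Every directed graph without loops that contains a directed cycle is the invasion graph of a slow game without ties.
\item[(c)] If $A$ is symmetric, the game is slow if and only if some two strategies invade each other.
\item[(d)] If $a_{ij}+a_{ji}\le a_{ii}+a_{jj}$ for all $i,j$, as in any constant-sum game, then $T(N)=O(N^2)$.
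\end{enumerate}
\end{corollary}

\begin{proof}
(a) The support of a mixed rest point $z$ contains a strategy $i$ that invades no other strategy of this support. Then $\sigma(z)=(Bz)_i\le0$, with strict inequality if there is no tie.

(b) For $i\ne j$ let $b_{ij}=m$ if there is an arrow from $j$ to $i$, and $b_{ij}=-1$ otherwise. Let $b_{ii}=0$ and $a_{ij}=2+b_{ij}$. The vertices of a directed cycle form a productive set, with $y=\one$.

(c) A pair with mutual invasion is productive. If there is no such pair and $i$ invades $j$, then $a_{jj}<a_{ij}=a_{ji}\le a_{ii}$. The diagonal payoff increases along every arrow, so (a) applies.

(d) Here $\sigma(x)=\sum_{i<j}x_ix_j(a_{ij}+a_{ji}-a_{ii}-a_{jj})\le0$ for all $x$.
\end{proof}

When there are cycles, the sizes of the payoffs matter. Consider the general rock--paper--scissors game
\[
 B=\begin{pmatrix}0&-\beta_2&\alpha_3\\ \alpha_1&0&-\beta_3\\ -\beta_1&\alpha_2&0\end{pmatrix} ,\qquad\alpha_i,\beta_i>0 .
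\]
It has no mixed rest point on the boundary. The adjugate of $B$ has positive entries, and $\operatorname{adj}(B)\one$ is a multiple of an interior rest point. Any interior rest point satisfies $(\det B)z=\sigma(z)\operatorname{adj}(B)\one$. So the game is slow, marginal or fast according as $\det B=\alpha_1\alpha_2\alpha_3-\beta_1\beta_2\beta_3$ is positive, zero or negative. This agrees with the deterministic stability condition \citep{HS}. In particular a fast game need not have a pure ESS.

The rest point that makes a game slow need not be stable. Let $m\ge4$ and $0<\varepsilon<1/(m-2)$. Put $b_{i+1,i}=1$, with indices modulo $m$, and let all other off-diagonal entries be $-\varepsilon$. Every proper subgame is fast by the proof of Corollary~\ref{cor}(a). The barycenter has surplus $(1-(m-2)\varepsilon)/m>0$, so the whole game is slow. The eigenvalues of the linearized flow at the barycenter are a positive multiple of $(1+\varepsilon)\omega+\varepsilon$, where $\omega\ne1$ runs over the $m$th roots of unity. For $\omega=e^{2\pi\mathrm{i}/m}$ the real part is positive.

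By Lemma~\ref{alt}, slowness can be decided by solving one linear program for each set of strategies. A test in polynomial time is unlikely to exist. The following reduction uses the theorem of \citet{Motzkin}, as does the hardness proof for the existence of an ESS by \citet{Etessami}.

\begin{corollary}
For matrices with positive rational entries, with $m$ part of the input, deciding whether $T(N)$ grows exponentially is NP-complete.
\end{corollary}

\begin{proof}
A productive set is a certificate. For hardness, take a graph with adjacency matrix $H$ and clique number $\kappa$, and an integer $h\ge1$. Let $G_{ij}=H_{ij}-1+1/h$. The Motzkin--Straus theorem states that the maximum of $y\cdot Hy$ over probability vectors is $1-1/\kappa$. Hence the maximum of $y\cdot Gy$ is positive exactly when $\kappa>h$. At a maximizer, $(Gy)_i$ equals the maximum for all $i$ in the support. Conversely, a productive set for $G$ gives $y\cdot Gy>0$. So $G$ has a productive set exactly when $\kappa>h$.

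Now let $B=\left(\begin{smallmatrix}0&G\\ I&0\end{smallmatrix}\right)$ and $a_{ij}=2+b_{ij}$, so that $B(y',y)=(Gy,y')$. Suppose that this vector is positive on the support of a nonzero vector $(y',y)\ge0$. Then $y\ne0$, the support of $y$ lies in that of $y'$, and $Gy$ is positive there. Thus $G$ has a productive set. For the converse take $y'=y$. Hence the game is slow exactly when $\kappa>h$.
\end{proof}

\section{Discussion}
\label{disco}

We have classified matrix games with positive payoffs by the mean fixation time of the Moran process from the worst initial state. With two strategies the time scale can be read off from the stability of the rest points. With more strategies the deciding quantity is the surplus. Coexistence for an exponentially long time is possible exactly when some mixture gives each of its members more than the average of what they earn in pure populations. In every other game the mean fixation time is at most a constant multiple of $N^2$, however complicated the deterministic dynamics is. The rule of \citet{AS} that a pure ESS makes fixation fast extends to games without ties, provided that it is required of every subgame.

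The bounds also bear on models with rare mutations, in which each mutation is assumed to be resolved before the next one occurs; see \citet{Wu} for two strategies. If each birth is a mutation with probability $\mu$, then from any state the chance of a further mutation before fixation is at most $\mu T(N)$. It is therefore enough to have $\mu\ll1/(N\ln N)$ in a fast game, and $\mu\ll1/N^2$ in a marginal one.

The results have limits. They concern the worst initial state, and a slow game may fixate quickly from particular states. We have not found the exact order of $T$ within the marginal class. For games that are not slow our bounds on the conditional time $\tfix$ are polynomial, but we do not claim that they are sharp, and for two strategies they are weaker than the known asymptotics. Finally, the proofs use that the population is well mixed and that fitness is linear in the frequencies. They do not cover games with many players or games on graphs.

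\section*{Appendix}

We prove Lemma~\ref{nash}. Recall that $\rho=Mu^2$, $v=u^{3/2}$ and $\Psi=\sum MWv^2$. About the rates we only use that $\tilde q(n,n+e_i-e_j)\ge n_in_j$.

The total mass of $M$ is bounded. Indeed, every state has a coordinate $x_i\ge1/k$, and the state is determined by its other $k-1$ coordinates. Hence
\begin{equation}
\label{mass}
 \sum_{n\in\Omega}M(n)\le k^2\Big(\frac1N\sum_{\ell=1}^N(\ell/N)^{\alpha-1}\Big)^{k-1}\le k^2\alpha^{1-k} .
\end{equation}
By H\"older's inequality and $W\ge\xmin$,
\[
 \Big(\sum Mu^2\Big)^{3/2}\le\Big(\sum M\Big)^{1/2}\sum Mu^3\le C\sum\frac{MWv^2}{\xmin}\le CD .
\]
This is the first inequality of (\ref{nasheq}).

For the second, let $\Omega_\eta=\{n\in\Omega:\xmin\ge\eta\}$. The states outside $\Omega_\eta$ contribute at most $\eta D$ to $\Psi$. On $\Omega_\eta$ we compare $v$ with a local average. Let $\nu=(k+4)/2$ and $\ell=\lceil\eta^\nu N\rceil$, and define
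\[
 Q=\Big\{\sum_{i<k}s_i(e_i-e_k):\ s_i\in\{0,\dots,\ell-1\}\Big\} ,\qquad
 \bar v(n)=\ell^{1-k}\sum_{h\in Q}v(n+h) .
\]
Since $k(\ell-1)\le k\eta^\nu N\le\eta N/2$, we have $n+Q\subset\Omega_{\eta/2}$ for all $n\in\Omega_\eta$.

Each $h\in Q$ is joined to $0$ by a path in $Q$ with at most $k(\ell-1)$ steps of the form $e_i-e_k$. Apply the Cauchy--Schwarz inequality along the translates of this path, sum over $n$, and average over $h$. This gives
\[
 \sum_{n\in\Omega_\eta}\big(v(n)-\bar v(n)\big)^2\le k^2\eta^{2\nu}N^2\,{\sum}'\big(v(n)-v(n')\big)^2 ,
\]
where $\sum'$ runs over the ordered pairs of states in $\Omega_{\eta/2}$ that differ by one jump. For such a pair, $M(n)\ge N^{1-k}$, $\tilde q(n,n')\ge(\eta N/2)^2$ and $W(n')\ge\eta/2$. The primed sum is therefore at most $8N^{k-3}\eta^{-3}D$. On $\Omega_\eta$ we have $MW\le N^{1-k}\eta^{-k}$. Consequently
\begin{equation}
\label{fluct}
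 \sum_{n\in\Omega_\eta}MW(v-\bar v)^2\le8k^2\eta^{2\nu-k-3}D=8k^2\eta D .
\end{equation}

It remains to bound $\bar v$. By Jensen's inequality, $M\ge N^{1-k}$ and $\sum Mu^2\le1$,
\[
 \bar v(n)^{4/3}\le\ell^{1-k}\sum_{n'\in\Omega}u(n')^2\le(N/\ell)^{k-1}\le\eta^{-\nu(k-1)} .
\]
Thus $\bar v^2\le\eta^{-\lambda}$ on $\Omega_\eta$. Using $v^2\le2(v-\bar v)^2+2\bar v^2$ and $W\le1$, together with (\ref{mass}) and (\ref{fluct}), we arrive at
\[
 \Psi\le(1+16k^2)\,\eta D+2k^2\alpha^{1-k}\,\eta^{-\lambda} ,
\]
which is the second inequality of (\ref{nasheq}). \qed

\begin{thebibliography}{99}

\bibitem[Altrock \& Traulsen(2009)]{Altrock} Altrock, P. M. \& Traulsen, A. (2009). Fixation times in evolutionary games under weak selection. \emph{New J. Phys.} \textbf{11,} 013012.

\bibitem[Amann \& Hofbauer(1985)]{Amann} Amann, E. \& Hofbauer, J. (1985). Permanence in Lotka--Volterra and replicator equations. In \emph{Lotka--Volterra Approach to Cooperation and Competition in Dynamic Systems}, Berlin: Akademie-Verlag, 23--34.

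\bibitem[Andrade et al.(2022)]{Andrade} Andrade, G. P., Frongillo, R. \& Piliouras, G. (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

\bibitem[Antal \& Scheuring(2006)]{AS} Antal, T. \& Scheuring, I. (2006). Fixation of strategies for an evolutionary game in finite populations. \emph{Bull. Math. Biol.} \textbf{68,} 1923--1944. arXiv:q-bio/0509008.

\bibitem[Ashcroft et al.(2015)]{Ashcroft} Ashcroft, P., Traulsen, A. \& Galla, T. (2015). When the mean is not enough: calculating fixation time distributions in birth-death processes. \emph{Phys. Rev. E} \textbf{92,} 042154.

\bibitem[Assaf \& Mobilia(2010)]{Assaf} Assaf, M. \& Mobilia, M. (2010). Large fluctuations and fixation in evolutionary games. \emph{J. Stat. Mech.}, P09009.

\bibitem[Bena\"im \& Weibull(2003)]{Benaim} Bena\"im, M. \& Weibull, J. W. (2003). Deterministic approximation of stochastic evolution in games. \emph{Econometrica} \textbf{71,} 873--903.

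\bibitem[Berestycki et al.(2010)]{Berestycki} Berestycki, H., Kiselev, A., Novikov, A. \& Ryzhik, L. (2010). The explosion problem in a flow. \emph{J. Anal. Math.} \textbf{110,} 31--65.

\bibitem[Claussen \& Traulsen(2008)]{Claussen} Claussen, J. C. \& Traulsen, A. (2008). Cyclic dominance and biodiversity in well-mixed populations. \emph{Phys. Rev. Lett.} \textbf{100,} 058104.

\bibitem[Cottle et al.(1992)]{Cottle} Cottle, R. W., Pang, J.-S. \& Stone, R. E. (1992). \emph{The Linear Complementarity Problem}, Boston: Academic Press.

\bibitem[Eshel \& Akin(1983)]{Eshel} Eshel, I. \& Akin, E. (1983). Coevolutionary instability of mixed Nash solutions. \emph{J. Math. Biol.} \textbf{18,} 123--133.

\bibitem[Etessami \& Lochbihler(2008)]{Etessami} Etessami, K. \& Lochbihler, A. (2008). The computational complexity of evolutionarily stable strategies. \emph{Int. J. Game Theory} \textbf{37,} 93--113.

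\bibitem[Faure \& Schreiber(2014)]{Faure} Faure, M. \& Schreiber, S. J. (2014). Quasi-stationary distributions for randomly perturbed dynamical systems. \emph{Ann. Appl. Probab.} \textbf{24,} 553--598.

\bibitem[Ferreira \& Neves(2018)]{Ferreira} Ferreira, E. M. \& Neves, A. G. M. (2018). Fixation probabilities for the Moran process with three or more strategies: general and coupling results. arXiv:1811.09552.

\bibitem[Hofbauer(1981)]{Hofbauer} Hofbauer, J. (1981). A general cooperation theorem for hypercycles. \emph{Monatsh. Math.} \textbf{91,} 233--240.

\bibitem[Hofbauer \& Sigmund(1998)]{HS} Hofbauer, J. \& Sigmund, K. (1998). \emph{Evolutionary Games and Population Dynamics}, Cambridge: Cambridge University Press.

\bibitem[Jansen(1987)]{Jansen} Jansen, W. (1987). A permanence theorem for replicator and Lotka--Volterra systems. \emph{J. Math. Biol.} \textbf{25,} 411--422.

\bibitem[Johnson et al.(1994)]{Johnson} Johnson, C. R., Kerr, M. K. \& Stanford, D. P. (1994). Semipositivity of matrices. \emph{Linear Multilinear Algebra} \textbf{37,} 265--271.

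\bibitem[Knebel et al.(2013)]{Knebel} Knebel, J., Kr\"uger, T., Weber, M. F. \& Frey, E. (2013). Coexistence and survival in conservative Lotka--Volterra networks. \emph{Phys. Rev. Lett.} \textbf{110,} 168106.

\bibitem[Motzkin \& Straus(1965)]{Motzkin} Motzkin, T. S. \& Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} \textbf{17,} 533--540.

\bibitem[Nash(1958)]{Nash} Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} \textbf{80,} 931--954.

\bibitem[Nowak et al.(2004)]{Nowak} Nowak, M. A., Sasaki, A., Taylor, C. \& Fudenberg, D. (2004). Emergence of cooperation and evolutionary stability in finite populations. \emph{Nature} \textbf{428,} 646--650.

\bibitem[Reichenbach et al.(2006)]{Reichenbach} Reichenbach, T., Mobilia, M. \& Frey, E. (2006). Coexistence versus extinction in the stochastic cyclic Lotka--Volterra model. \emph{Phys. Rev. E} \textbf{74,} 051907.

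\bibitem[Schnabl et al.(1991)]{Schnabl} Schnabl, W., Stadler, P. F., Forst, C. \& Schuster, P. (1991). Full characterization of a strange attractor: chaotic dynamics in low-dimensional replicator systems. \emph{Physica D} \textbf{48,} 65--90.

\bibitem[Taylor et al.(2004)]{Taylor} Taylor, C., Fudenberg, D., Sasaki, A. \& Nowak, M. A. (2004). Evolutionary game dynamics in finite populations. \emph{Bull. Math. Biol.} \textbf{66,} 1621--1644.

\bibitem[Wu et al.(2012)]{Wu} Wu, B., Gokhale, C. S., Wang, L. \& Traulsen, A. (2012). How small are small mutation rates? \emph{J. Math. Biol.} \textbf{64,} 803--827.

\end{thebibliography}
\end{document}
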